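# Sharp Accuracy Limits of Low-Order, Bounded-Gain Outer Loop Control of Robotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot with closed architecture can be made more accurate by raising the gains of its inner PI or PID servo, or by adding states to the outer loop that commands it. This paper determines the trade-off between the two for joint-space tracking by rigid manipulators with unknown dynamic parameters and servo gains. The servo gains are proportional to $k$. The outer loop has $N$ states confined to a cube, and its derivatives up to order $\rho$ are bounded by a sufficiently large constant independent of $k$. For every smooth periodic trajectory known in advance, the best worst-case steady-state error in position and velocity has exact order $k^{-1-N/(\rho(d-N))}$ when $N<d$, where $d$ is the dimension of the family of ideal commands. For trajectories supplied on line to a coupled $n$-joint arm with $p$ independent dynamic parameters, the critical order is $N_*=p+3n-1$ for PI servos and $N_*=p+5n-1$ for PID servos. If $\rho=1$ and $N$ lies strictly between the number of servo integrators and $N_*$, the error has exact order $k^{-N_*/(N_*-N)}$. A fixed analytic outer loop with a bounded state range has no such intermediate regime. Below order $N_*$ it cannot improve on the worst-case rate $1/k$ of kinematic control, whereas $N_*$ states suffice for asymptotic tracking.

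## I. Introduction

Accuracy is among the first things asked of a robot, yet most commercial robots give the user no access to the joint torques. A sealed PI (proportional-integral) or PID (proportional-integral-derivative) servo follows a command, and only the outer loop producing that command can be programmed. Two ways of obtaining accuracy have emerged:

1. Kinematic control needs no memory and relies on the servo (see, e.g., [4]). Servo gains proportional to $k$ leave an error of order $1/k$.
2. Dynamic compensation places an adaptive model of the manipulator and the servo in the outer loop. The dynamic modularity approach of Wang, Ren, Cheah, Xie, and Lyu [1] obtains asymptotic tracking in this way without assuming a fast servo.

The joint-space PI controller of [1] can be realized with $p+3n$ states, where $n$ is the number of joints and $p$ the number of dynamic parameters. Later work treats teleoperators [2] and servos of unknown structure (see [3] and its references). These are sufficiency results. They do not say whether so many states are needed, or what accuracy is available between the two extremes.

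The closest limitations come from output regulation, where the controller must reproduce the ideal input [5]. Natarajan and Weiss [6] obtain controllers of minimal order for local regulation of stable single-input plants under detectability assumptions. Bin, Astolfi, and Marconi [7] exhibit problems for which no smooth finite-dimensional regulator withstands unstructured perturbations. Zha and Zhang [8] show that parametric uncertainty in a time-varying plant can defeat every linear finite-dimensional internal model. These limitations concern exact regulation. We know of no earlier determination of the error rate that a nonlinear outer loop of insufficient order can achieve.

In this paper, we determine this rate for outer loops with bounded state range and bounded derivatives. We first consider a stored periodic trajectory whose ideal commands form a family of dimension $d$. With $N<d$ states and $\rho$ bounded derivatives, the optimal error has order
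$$k^{-1-\frac{N}{\rho(d-N)}}$$
(Theorem 1). Every additional state therefore improves the exponent, and smoothness reduces the improvement. The lower bound uses Yomdin's subdivision argument [9]. The matching controller encodes $d$ parameters in $N$ states. It finds them by a dense search in the spirit of Mårtensson [10], stopped by a dead zone as in [11].

We then let the trajectory be supplied on line, as in [1]. For a coupled arm with independent parameters, the critical order rises to $N_*=p+3n-1$ (PI) or $p+5n-1$ (PID). For $\rho=1$ we obtain the exact rate $k^{-N_*/(N_*-N)}$, provided that $N<N_*$ exceeds the number of servo integrators (Theorem 2).

Finally, we consider fixed analytic laws, such as the direct adaptive laws of [1]. With a bounded state range and fewer than $N_*$ states, they cannot improve on the worst-case rate $1/k$ (Theorem 3). A small modification of the controller of [1] achieves zero error with exactly $N_*$ states (Theorem 4). Thus one state can be removed from the PI design of [1], while removing a second sends every such analytic design back to the rate of kinematic control.

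## II. Preliminaries

### A. Background and Motivation

The outer loop is updated slowly and must use modest gains, while the servo can use large ones [1, Sec. V-E]. We model this in continuous time by bounding the derivatives of the outer loop independently of the servo gain. We also fix the range of its state, since rescaling the state trades range against derivatives.

Below, $D=d/dt$. The letters $c$ and $C$, without arguments, denote positive constants independent of $k$ that may change from line to line.

### B. Manipulator Dynamics and Inner Loop

The manipulator obeys
$$\tau_a[q]:=M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+g(q)=Ku,\tag{1}$$
where $q\in\mathbb R^n$ and the parameter $a$ lies in a nonempty open convex set $\mathcal A\subset\mathbb R^p$. We assume the usual properties.

*Property 1:* $M$ is symmetric and uniformly positive definite, and $B$ is diagonal and nonnegative.

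*Property 2:* $C(q,\dot q)$ is formed from the Christoffel symbols of $M$, so $\dot M-2C(q,\dot q)$ is skew-symmetric.

*Property 3:* $M(q)\dot v+C(q,\dot q)v+Bv+g(q)=Y(q,\dot q,v,\dot v)a$ for a known real analytic regressor $Y$.

Set $\ell=1$ for a PI velocity servo and $\ell=2$ for a PID position servo. With command $q_c$, let $\eta_0=\dot q_c-\dot q$, $\eta_1=q_c-q$, and $\dot\eta_2=\eta_1$. The servo is
$$Ku=k\sum_{j=0}^{\ell}G_j\eta_j=kP(D)\eta_\ell,\qquad P(\lambda)=\sum_{j=0}^{\ell}G_j\lambda^{\ell-j},\tag{2}$$
where $k\ge1$ and each $G_j$ is diagonal and positive definite. The diagonal entries $P_i$ of $P$ are Hurwitz. The unknown vector $\theta=(a,G_0,\dots,G_\ell)$ lies in the open convex set $\Theta=\mathcal A\times(0,\infty)^{(\ell+1)n}$.

We shall use that $\tau_a[q]$ is the sum of $D(M\dot q)$ and a function of $(q,\dot q)$ at most quadratic in $\dot q$, together with the following fact.

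*Property 4:* Suppose that $P(D)\Delta=\dot f_1+f_0$, and let $x=(\Delta,\dots,D^{\ell-1}\Delta)$. Then
$$\sup|x|\le C\big(|x(0)|+\sup|(f_0,f_1)|\big),\qquad \limsup|x|\le C\limsup|(f_0,f_1)|.$$

Indeed, $\dot x=Ax+A_1(\dot f_1+f_0)$ with $A$ Hurwitz, and $x-A_1f_1$ solves the same stable system with input $AA_1f_1+A_1f_0$.

By (1) and (2), the ideal command for a trajectory $q_d$ is $\dot q_c=\dot q_d+\varphi/k$, where
$$P(D)\zeta=\tau_a[q_d],\qquad \varphi=D^\ell\zeta.\tag{3}$$
If $q_d$ is $T$-periodic, we take the unique periodic solution and write
$$\Phi(\theta)(t)=\int_0^t\varphi(\theta,t')\,dt'.$$
By variation of constants, $\varphi$ and $\Phi$ are smooth in $(\theta,t)$. For fixed $t$ they are jointly analytic in $\theta$ and in any parameters entering $q_d$ affinely.

### C. Outer Loops and Their Accuracy

Let $e=q-q_d$. An outer loop of order $N$ is a system
$$\dot z=F(z,e,\dot e,\omega),\qquad \dot q_c=\dot q_d+H(z,e,\dot e,\omega),\qquad z\in\mathbb R^N.\tag{4}$$
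We distinguish two problems.

* *Stored trajectory:* $q_d$ is one smooth $T$-periodic function known to the designer, and $\omega=t\bmod T$.
* *On-line trajectory:* $q_d$ is any smooth function with $|D^jq_d|\le1$ for $0\le j\le3$, and $\omega=(q_d,\dot q_d,\ddot q_d)$.

The *steady-state error* of a solution on $[0,\infty)$ is $\limsup_{t\to\infty}|(e,\dot e)|$.

An outer loop belongs to $\mathcal C(N,\rho,L)$, with integer $\rho\ge1$, if $F$ and $H$ are continuous and their partial derivatives in $(z,e,\dot e)$ of orders $1,\dots,\rho$ are continuous and bounded by $L$. The designer chooses $z(0)$. A solution is assigned infinite error if it escapes in finite time or if $z$ leaves $[0,1]^N$.

Fix a compact set $\Theta_0\subset\Theta$ with nonempty interior. The worst-case error of an outer loop is taken over $\theta\in\Theta_0$, over $(e,\dot e,\eta_1,\dots,\eta_\ell)(0)$ in the unit ball, and, in the on-line problem, over $q_d$. Its infimum over $\mathcal C(N,\rho,L)$ is denoted by $E^{\rm st}(k)$ or $E^{\rm on}(k)$. In these infima the outer loop may depend on $k$.

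### D. Geometric Facts

*Fact 1 ([13, Ch. 5]):* For $0<\delta\le1$, the part of the graph of a polynomial map $\mathbb R^N\to\mathbb R^d$ inside a given ball can be covered by $C\delta^{-N}$ balls of radius $\delta$. Here $C$ depends only on $N$, $d$, the degree, and the radius of the given ball.

A set is *definable* if it is obtained from polynomial inequalities and analytic functions restricted to compact cubes by finitely many Boolean operations and projections.

*Fact 2 ([14]):* Definable maps do not increase dimension and have definable right inverses on their images. A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. Bounded definable sets are subanalytic.

*Fact 3 ([15, Thm. 0.1]):* A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension.

*Fact 4 ([16]):* The ring of germs of real analytic functions along a compact cube is Noetherian.

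## III. Outer Loop Control Along a Stored Trajectory

Let $d$ be the maximum over $\Theta$ of the rank of the derivative of $\Phi:\Theta\to C([0,T],\mathbb R^n)$. It counts the independent ways in which uncertainty changes the ideal command.

### A. Commands Available to a Low-Order Outer Loop

Fix a window $I=[0,T']$ with $0<T'\le T$. At zero error, the outer loop produces
$$\Psi(z_0)(t)=\int_0^tH(\bar z,0,0,\omega)\,dt',\qquad \dot{\bar z}=F(\bar z,0,0,\omega),\quad \bar z(0)=z_0.\tag{5}$$
The next lemma applies to both problems.

*Lemma 1:* Let $q_d$ be $T$-periodic and $Z\subset\mathbb R^N$ compact. Suppose that $F$ and $H$ are Lipschitz in $(z,e,\dot e)$, uniformly in $\omega$, where $\operatorname{dist}(z,Z)\le1$ and $|(e,\dot e)|\le1$. Suppose that a solution with $\theta\in\Theta_0$ keeps $z$ in $Z$ and has steady-state error less than $\varepsilon\le\varepsilon_0$. Then there is $z_0\in Z$ such that $\bar z$ stays within distance $1$ of $Z$ on $I$ and
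$$\max_I|k\Psi(z_0)-\Phi(\theta)|\le Ck\varepsilon.\tag{6}$$
The constants $C,\varepsilon_0>0$ depend only on the Lipschitz constant, $T$, $\Theta_0$, and bounds on $q_d,\dot q_d$.

*Proof:* We have $P(D)(k\eta_\ell-\zeta)=\tau_a[q]-\tau_a[q_d]=\dot f_1+f_0$, where $|(f_0,f_1)|\le C\varepsilon$ for large $t$. Property 4 gives $|k\eta_1-D^{\ell-1}\zeta|\le C\varepsilon$ for large $t$. Let $t_0$ be a large multiple of $T$. Since $q_c-q_d=\eta_1+e$,
$$\Big|\int_{t_0}^{t_0+t}H(z,e,\dot e,\omega)\,dt'-k^{-1}\Phi(\theta)(t)\Big|\le C\varepsilon,\qquad t\in I.$$

Take $z_0=z(t_0)$. Gronwall's inequality gives $|z(t_0+t)-\bar z(t)|\le C\varepsilon$ as long as $\bar z$ stays within distance $1$ of $Z$. If $C\varepsilon_0<1$, this holds on all of $I$. The integral therefore differs from $\Psi(z_0)(t)$ by at most $C\varepsilon$. ∎

*Lemma 2:* Let $N<d$, let $\mathcal B\subset\mathbb R^d$ be a fixed ball, and let $f:[0,1]^N\to\mathbb R^d$ have continuous derivatives of order $\rho$ bounded by a fixed constant. If every point of $\mathcal B$ is within $\delta$ of the image of $kf$, then
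$$\delta\ge ck^{-N/(\rho(d-N))}.$$

*Proof:* We may assume $0<\delta\le1$. Following [9], divide the cube into $m^N$ equal subcubes, with $m=\lceil k^{1/\rho}\rceil$. After a subcube is rescaled to unit size, the derivatives of $kf$ of order $\rho$ are bounded by $Ck/m^\rho\le C$. Thus $kf=\Pi+R$ there, where $\Pi$ is a polynomial of degree less than $\rho$, and $R$ and its first derivatives are bounded by $C$.

The values of $kf$ within distance $1$ of $\mathcal B$ are images, under the Lipschitz map $(x,y)\mapsto y+R(x)$, of points of the graph of $\Pi$ lying in a fixed ball. By Fact 1, they are covered by $C\delta^{-N}$ balls of radius $C\delta$. Summing over the subcubes, we cover $\mathcal B$ by $Cm^N\delta^{-N}$ balls of radius $C\delta$. Comparing volumes gives $m^N\delta^{d-N}\ge c$. ∎

### B. Search-Based Outer Loop Control

We use commands of the form
$$\dot q_c=\dot q_d-e+\hat\varphi(t)/k.\tag{7}$$
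The following estimate is a standard two-time-scale argument. We include it because uniformity in $k$ is needed.

*Lemma 3:* Let $\zeta$ solve (3). Fix bounds on $D^jq_d$ for $0\le j\le3$, on $D^j\zeta$ for $0\le j\le\ell+1$, and on $\hat\varphi,D\hat\varphi$. For all large $k$, all $\theta\in\Theta_0$, and all initial states in the unit ball, the signals $e,\dot e,\ddot e,\eta_j$ under (7) are bounded. Moreover, for $t\ge t_1\ge0$,
$$|(e,\dot e)(t)|\le C\exp(-c(t-t_1))+\frac Ck\sup_{[t_1,t]}\big(|\hat\varphi-\varphi|+|D\hat\varphi-D\varphi|\big).\tag{8}$$

*Proof:* Put
$$\nu=\frac{\hat\varphi-\varphi}{k},\quad \tilde\eta_j=\eta_j-\frac{D^{\ell-j}\zeta}{k},\quad h=\sum_{j=0}^\ell G_j\tilde\eta_j,\quad \xi=(e,\tilde\eta_1,\dots,\tilde\eta_\ell).$$
Then $\dot e=-e-\tilde\eta_0+\nu$ and $\tilde\eta_0=G_0^{-1}(h-\sum_{j\ge1}G_j\tilde\eta_j)$. Hence $\dot\xi=A\xi+O(|h|+|\nu|)$, where the eigenvalues of $A$ are $-1$ and the roots of the $P_i$.

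On bounded sets, $kh=\tau_a[q]-\tau_a[q_d]=M(q)\ddot e+O(|(e,\dot e)|)$. Therefore
$$\dot h=-kG_0M(q)^{-1}h+O(|\xi|+|h|+|\nu|+|\dot\nu|).$$
Let $A^TQ+QA=-\mathrm{Id}$ and $U=\xi^TQ\xi+h^TG_0^{-1}h$. Choose $U_0$, independent of $k$, larger than all initial values of $U$. Where $U\le U_0$, and for large $k$,
$$\begin{aligned}\dot U&\le-|\xi|^2-ck|h|^2+C(|\xi|+|h|)(|h|+|\nu|+|\dot\nu|)\\&\le-cU+C(|\nu|+|\dot\nu|)^2.\end{aligned}$$
The constants are uniform on $\Theta_0$. Since $|\nu|+|\dot\nu|\le C/k$, the level $U_0$ is never reached when $k$ is large. Integration, together with $|(e,\dot e)|\le C\sqrt U+|\nu|$, gives (8). ∎

Taking $\hat\varphi=0$ shows that kinematic control has steady-state error $O(1/k)$. To do better, we encode the ideal commands in the state of the outer loop. Call two parameters *equivalent* if they give the same $\varphi$.

*Charts.* Cover $\Theta_0$ by finitely many closed cubes in $\Theta$, and let $\mathcal K\subset\Theta$ be their convex hull. For each cube $\mathcal Q$, apply Fact 4 on $\mathcal Q\times\mathcal Q$ to the ideal generated by the components of $\varphi(\theta,t)-\varphi(\theta',t)$, $t\in[0,T]$. It follows that finitely many samples of $\varphi$ determine equivalence on $\mathcal Q$.

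The map from $\theta$ to these samples has rank at most $d$, so its image has dimension at most $d$. By Fact 2, a compact subanalytic subset of $\mathcal Q$ of dimension at most $d$ meets every equivalence class in $\mathcal Q$. Fact 3 now provides finitely many smooth maps $\vartheta:\mathbb R^d\to\mathcal K$, which we call charts, such that every $\theta\in\Theta_0$ is equivalent to a point of some $\vartheta([-1,1]^d)$.

*Encoding.* Let $\Omega\subset\mathbb R^{N'}$, with $1\le N'<d$, be a box made of a large number $J$ of unit cubes with centers $y_i$. Share these cubes equally among the charts, up to rounding. Cube $i$ receives a chart $\vartheta_i$ and a point $u_i\in[-1,1]^{d-N'}$. The points belonging to each chart are chosen to form a $CJ^{-1/(d-N')}$-net.

Fix $\theta_c\in\mathcal K$ and a smooth $\psi:\mathbb R^{N'}\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^{N'}$ and is supported in $(-\frac12,\frac12)^{N'}$. Define
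$$W(y)=\theta_c+\sum_i\psi(y-y_i)\big[\vartheta_i(4(y-y_i),u_i)-\theta_c\big].\tag{9}$$
This map takes values in $\mathcal K$, and its derivatives of each order are bounded independently of $J$. Its image contains the slices $\vartheta_i([-1,1]^{N'},u_i)$. Hence there is a finite set $\mathcal N\subset\operatorname{int}\Omega$ such that every $\theta\in\Theta_0$ has an equivalent $\theta'\in\mathcal K$ within
$$\sigma=CJ^{-1/(d-N')}\tag{10}$$
of $W(\mathcal N)$. If $N'\ge d$, we omit $u_i$ and use the first $d$ coordinates of $4(y-y_i)$. Then $\sigma>0$ can be chosen arbitrarily small.

*Search.* Draw a smooth embedded arc in $\operatorname{int}\Omega$ through $\mathcal N$. Extend its tangent field to a smooth field $X$ compactly supported in $\operatorname{int}\Omega$, and let $\Gamma$ be the integral curve starting at the beginning of the arc. The search is
$$\dot y=\kappa\chi(e,\dot e)X(y),\qquad y(0)=\Gamma(0),\qquad \hat\theta=W(y).\tag{11}$$
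Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ outside a compact set, and vanishes exactly where $|(e,\dot e)|\le C_1\sigma/k$. The numbers $C_1$ and $\kappa$ are chosen in the proof below.

*Theorem 1:* Fix a smooth periodic $q_d$, integers $N\ge0$ and $\rho\ge1$, and a sufficiently large $L$. If $N<d$, then for all large $k$,
$$ck^{-\gamma}\le E^{\rm st}(k)\le Ck^{-\gamma},\qquad \gamma=1+\frac{N}{\rho(d-N)}.\tag{12}$$
If $N\ge d$, the infimum $E^{\rm st}(k)$ is zero for all large $k$. The lower bound holds for every $L$ and all $k\ge1$, with $c$ depending on $L$.

*Proof:* For the lower bound, take $I=[0,T]$. Point evaluations separate continuous functions. We can therefore choose $d$ scalar samples, forming a linear map $\pi$, such that $\pi\Phi$ has rank $d$ at some point. By analyticity it has rank $d$ at an interior point of $\Theta_0$, so $\pi\Phi(\Theta_0)$ contains a ball $\mathcal B$.

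For an outer loop in $\mathcal C(N,\rho,L)$, the variational equations of (5) bound the derivatives of $\pi\Psi$ of orders $1,\dots,\rho$ uniformly over the class. Suppose that its worst-case error is less than $\varepsilon\le\varepsilon_0$. By Lemma 1, every point of $\mathcal B$ is within $Ck\varepsilon$ of $k\pi\Psi([0,1]^N)$. Lemma 2 gives $\varepsilon\ge ck^{-\gamma}$. Taking $c\le\varepsilon_0$ covers the remaining case.

For the upper bound with $N=0$, apply Lemma 3 with $\hat\varphi=\varphi(\theta_c,t)$. This command is exact if $d=0$. For $N\ge1$, take
$$N'=N,\quad m=\lceil k^{1/\rho}\rceil,\quad \Omega=[0,m]^N,\quad z=y/m,\quad \hat\varphi=\varphi(\hat\theta,t).$$
Then $z$ stays in the unit cube and $H=-e+k^{-1}\varphi(W(mz),t)$. Since $m^\rho/k\le2^\rho$, the derivatives of $H$ of orders $1,\dots,\rho$ are bounded independently of $k$ and $\sigma$.

For $\sigma\le1$, smoothness of $\varphi$ and (8) give the following settling property.

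> **(S)** There are $C_1$, independent of $k$ and $\sigma$, and $T_*=T_*(k,\sigma)$ with this property. Let $\theta'\in\mathcal K$ be equivalent to $\theta$. If $|D\hat\theta|\le\sigma$ at all times and $|\hat\theta-\theta'|\le2\sigma$ on $[t-T_*,t]$, then $|(e,\dot e)(t)|\le C_1\sigma/k$.

This fixes $C_1$. Choose $\Delta>0$ with $\Delta\sup|(\partial W)X|\le\sigma$. Then choose $\kappa\in(0,\Delta]$ so small that $\kappa T_*<\Delta$ and the derivatives of $F$ of orders $1,\dots,\rho$ are at most $1$. In particular, $|D\hat\theta|\le\sigma$.

Along any solution, $y=\Gamma(v)$ with $v(0)=0$ and $\dot v=\kappa\chi\in[0,\kappa]$. By construction, $|W(\Gamma(v_*))-\theta'|\le\sigma$ for some $v_*\ge0$ and some $\theta'$ equivalent to $\theta$. Thus $|\hat\theta-\theta'|\le2\sigma$ whenever $v\in[v_*,v_*+\Delta]$.

If $v$ reaches $v_*$, it is still below $v_*+\Delta$ a time $T_*$ later. From then on, (S) gives $\dot v=0$. Hence $v$ is bounded in every case, and $\chi(e,\dot e)$ is integrable in time. It is uniformly continuous by Lemma 3, so it tends to zero by Barbalat's lemma.

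The steady-state error is therefore at most $C_1\sigma/k$. For $N<d$, substituting $J=m^N$ in (10) gives (12). For $N\ge d$, let $\sigma\to0$. ∎

*Remark 1:* The exponent does not depend on the size of $\Theta_0$. Better calibration changes only the constants, as long as the remaining uncertainty has nonempty interior.

## IV. Generalizations to On-Line Trajectories

### A. Dimension of the Ideal Commands

Define
$$d_0=p+(\ell+1)n-1,\qquad N_*=d_0+\ell n.\tag{13}$$
Multiplying all entries of $\theta$ by a common factor leaves (3) unchanged, so always $d\le d_0$. Two assumptions exclude further redundancy.

*Assumption 1 (independent parameters):* If $a\in\mathbb R^p$ and $\tau_a$ is constant as a function of $(q,\dot q,\ddot q)$, then $a=0$.

*Assumption 2 (coupled arm):* For some $a\in\mathcal A$, the following graph on the joints is connected. Distinct joints $i$ and $j$ are joined if $M_{ij}\not\equiv0$ or $\partial M_{ii}/\partial q_j\not\equiv0$.

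For a revolute arm, the potential is periodic, so a constant gravity torque must vanish. Assumption 1 then says only that the columns of the regressor are linearly independent functions.

*Lemma 4:* Let Assumptions 1 and 2 hold, fix $T>0$, and let $I=[0,T/2]$. Arbitrarily $C^\infty$-close to any smooth $T$-periodic trajectory there is a smooth $T$-periodic $r$ with the following property. There are smooth $T$-periodic functions $b_{ij}$, $1\le i\le n$, $1\le j\le\ell$, vanishing on $I$, such that for
$$q_d=r_\mu:=r+\sum_{i,j}\mu_{ij}b_{ij},$$
some $N_*$ scalar samples of $\Phi(\theta,\mu)$ on $I$ form a map $\pi\Phi$ of rank $N_*$ almost everywhere in $\Theta\times\mathbb R^{\ell n}$. Moreover, $d=d_0$ for $q_d=r$.

*Proof:* Fix $a$ as in Assumption 2. The linearization of $\tau_a$ at $q=0$ is $\Lambda_a(D)$, where
$$\Lambda_a(\lambda)=M(0)\lambda^2+B\lambda+\partial g(0).$$
Choose the gains so that the roots $\lambda_{ij}$ of the $P_i$ are real, negative, all distinct, and satisfy $\Lambda_{a,ii}(\lambda_{ij})\ne0$. Consider the $d_0$-dimensional space of variations $\delta\theta=(\delta a,\delta P)$ with $\delta G_{0,nn}=0$, and set
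$$\mathcal R_{\delta\theta}[r]=D^\ell\big(P(D)\tau_{\delta a}[r]-\delta P(D)\tau_a[r]\big).\tag{14}$$

*Step 1: If (14) vanishes for every smooth $r$, then $\delta\theta=0$.* Linearizing at $r=0$ and taking diagonal entries gives $P_i\Lambda_{\delta a,ii}=\delta P_i\Lambda_{a,ii}$. Hence $\delta P_i$ vanishes at all $\ell$ roots of $P_i$, and $\delta P=SP$ for a constant matrix $S=\operatorname{diag}(s_i)$.

It follows that $f=\tau_{\delta a}[r]-S\tau_a[r]$ solves $D^\ell P(D)f=0$ and is analytic in time. If $r=0$ for $t\le0$, then $f$ is constant, with a value independent of $r$. Such trajectories attain every value of $(r,\dot r,\ddot r)$. Thus $\tau_{\delta a}-S\tau_a$ is constant.

The acceleration terms give $M_{\delta a}=SM$, and symmetry gives $(s_i-s_j)M_{ij}=0$. The coefficient of $\dot q_i^2$ in the $j$th component of $\tau_a$ is $\partial_iM_{ji}-\frac12\partial_jM_{ii}$. Comparing these coefficients gives $(s_i-s_j)\partial_jM_{ii}=0$. By Assumption 2, all $s_i$ are equal. They vanish because $\delta G_{0,nn}=0$, and Assumption 1 then gives $\delta a=0$.

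*Step 2: Choice of the trajectories.* The value of (14) at a given time is linear in $\delta\theta$ and depends on finitely many derivatives of $r$ at that time. By Step 1 and finite dimensionality, finitely many choices of these derivatives detect every nonzero $\delta\theta$. Choose a smooth periodic $r$ that realizes them at distinct interior points of $I$ and vanishes on $[T/2,T]$.

On smooth functions supported in $(T/2,T)$, consider the $\ell n$ functionals
$$b\mapsto\int_0^T\exp(-\lambda_{ij}t)\,[\Lambda_a(\lambda_{ij})b(t)]_i\,dt.\tag{15}$$
They are independent, because the exponents are distinct and the rows involved are nonzero. Let the $b_{ij}$ be a dual family, extended periodically.

*Step 3: Rank.* At $\mu=0$, differentiating (3) gives
$$P(D)\delta\zeta=\tau_{\delta a}[r]-\delta P(D)\zeta+\Lambda_a(D)\sum_{i,j}\delta\mu_{ij}b_{ij}.\tag{16}$$
Suppose that $\delta\Phi=0$ on $I$, so that $D^\ell\delta\zeta=0$ there. Applying $D^\ell P(D)$ to (16) on $I$ gives $\mathcal R_{\delta\theta}[r]=0$. Hence $\delta\theta=0$.

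Now both $P(D)$ and $D^\ell$ annihilate $\delta\zeta$ on $I$. Since $P(0)$ is invertible, $\delta\zeta=0$ on $I$. By periodicity, $\delta\zeta$ and all its derivatives vanish at $0$ and $T$. Multiply the $i$th row of (16) by $\exp(-\lambda_{ij}t)$ and integrate by parts over $[0,T]$. The left side vanishes, and the right side is $\delta\mu_{ij}$. Thus $\delta\mu=0$.

The derivative is therefore injective on a space of dimension $N_*$, and suitable samples give a nonzero minor of that size.

Finally, given a periodic $\bar r$, replace $r$ by $(1-\beta)\bar r+\beta r$. The minor is analytic in $\beta$ and nonzero at $\beta=1$, so it is nonzero for arbitrarily small $\beta$. For such $\beta$, analyticity in $(\theta,\mu)$ makes it nonzero almost everywhere. Its $d_0$ columns belonging to $\theta$ are independent, so $d=d_0$. ∎

*Remark 2:* The trajectories $r_\mu$ agree on $I$ but leave different values in the servo integrators. The outer loop must remember these values as well as the parameters, which accounts for the term $\ell n$ in (13).

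### B. Filter-Based Outer Loop Control

The ideal command can no longer be tabulated, so we generate it by the companion form of (3) for the current candidate:
$$\dot x=A(\hat\theta)x+b(\hat\theta,\omega),\qquad x\in\mathbb R^{\ell n},\quad x(0)=0.\tag{17}$$
We let $\hat\varphi$ be the last $n$ components of the right side, and retain (7) and (11).

*Theorem 2:* Suppose that Assumptions 1 and 2 hold. For every $N<N_*$, $\rho\ge1$, and $L$,
$$E^{\rm on}(k)\ge ck^{-1-N/(\rho(N_*-N))},\qquad k\ge1.$$
If $\rho=1$, $L$ is sufficiently large, and either $N=0$ or $\ell n<N<N_*$, then for all large $k$,
$$ck^{-N_*/(N_*-N)}\le E^{\rm on}(k)\le Ck^{-N_*/(N_*-N)}.\tag{18}$$

*Proof:* Apply Lemma 4 near the zero trajectory, so that $r_\mu$ is admissible for $\mu$ in a small ball. The image of the product of $\Theta_0$ and this ball under $\pi\Phi$ contains a ball in $\mathbb R^{N_*}$. On $I=[0,T/2]$, the signal $\omega$, and hence the map $\Psi$, is independent of $\mu$. Lemmas 1 and 2 give the lower bound as in Theorem 1, with $N_*$ in place of $d$.

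For the upper bound, take the solution of (3) with zero initial state. The case $N=0$ is Lemma 3 with $\hat\varphi=0$. Otherwise put $N'=N-\ell n$, so that $1\le N'<d_0$.

Proportional parameters give the same $\varphi$ for every trajectory. We can therefore use finitely many $d_0$-dimensional charts, each lying in a hyperplane $G_{0,nn}=\text{const}$. Apply (9) with
$$\Omega=[0,1]^{N'-1}\times[0,J],\qquad J=\lfloor c_0k^N\rfloor,$$
where $c_0>0$ is a small constant. Then $\sigma\le Ck^{-N/(N_*-N)}$.

We verify (S). The matrices $A(\theta)$ are Hurwitz on the compact set $\mathcal K$. Let $Q(\theta)$ solve their Lyapunov equations. When $|D\hat\theta|\le\sigma$ and $\sigma$ is small, the function $x^TQ(\hat\theta)x$ gives $|x|\le C_2$, with $C_2$ independent of $k$ and $c_0$.

Let $\bar x$ solve (17) with the constant parameter $\theta'$. While $|\hat\theta-\theta'|\le2\sigma$,
$$D(x-\bar x)=A(\theta')(x-\bar x)+O(\sigma).$$
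Thus $x-\bar x=O(\sigma)$ after a time $C\log(1/\sigma)$. The pair $(\hat\varphi,D\hat\varphi)$ is a smooth function of the bounded variables $(x,\hat\theta,D\hat\theta,\omega,\dot\omega)$. The same function evaluated at $(\bar x,\theta',0,\omega,\dot\omega)$ is $(\varphi,D\varphi)$. Their difference is then $O(\sigma)$, and (8) gives (S). The search argument of Theorem 1 now gives error at most $C_1\sigma/k$, as required.

It remains to fit the state into the unit cube with bounded derivatives. The pair $(x,y)$ stays in $[-C_2,C_2]^{\ell n}\times\Omega$. Enlarge this box by $1$ on every side to obtain a box $\Xi$. Multiply the vector field and $\hat\varphi$ by a cutoff that equals $1$ on the original box and is supported in $\operatorname{int}\Xi$. This does not change the solutions. For small $\kappa$, the resulting functions and their first derivatives are bounded independently of $k$.

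The box $\Xi$ has $N-1\ge1$ sides of fixed length and one side of length $J+2$. For large $k$ and any $l\ge k$, a planar strip of fixed width and length $ckl$ embeds in $[0,k]\times[0,l]$: lay it along parallel lanes joined by congruent smooth U-turns. The derivative of this embedding, the inverse of that derivative, and the second derivative are bounded independently of $k$ and $l$.

Apply this fold $N-1$ times, each time to the long direction and an unused short direction. For small $c_0$, we obtain an embedding $\iota:\Xi\to[0,k]^N$ with bounds of the same kind.

Set $z=\iota(x,y)/k$. The transported vector field and the term $\hat\varphi/k$, extended by zero, both have the form $k^{-1}f(kz,e,\dot e,\omega)$, where $f$ has uniformly bounded first derivatives. Hence the outer loop belongs to $\mathcal C(N,1,L)$ for some $L$ independent of $k$. ∎

### C. Analytic Outer Loops

The preceding controllers pack more and more slices into their range as $k$ grows. A fixed analytic law cannot do this.

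*Theorem 3:* Suppose that Assumptions 1 and 2 hold, and let $q_d=r_\mu$ be as in Lemma 4. Consider an on-line outer loop of order $N<N_*$ whose functions $F,H$ are locally Lipschitz and independent of $k$.

1. For each $k\ge1$ and almost every $(\theta,\mu)$, no solution with bounded $z$ has zero steady-state error.
2. Suppose also that $F(z,0,0,\omega)$ and $H(z,0,0,\omega)$ are real analytic in $(z,\omega)$. For almost every $(\theta,\mu)$ and every compact $Z$, there is $c>0$ such that, for all large $k$, every solution on $[0,\infty)$ keeping $z$ in $Z$ has steady-state error at least $c/k$.

Both statements allow the initial state to depend on $\theta$, $\mu$, and $k$.

*Proof:* It suffices to treat balls $Z$ of integer radius. The set of $z_0$ for which (5) exists on $I$ is open. On this set $\pi\Psi$ is locally Lipschitz, and in case 2 it is analytic, by analytic dependence on initial conditions. The points $z_0\in Z$ whose solutions stay within distance $1$ of $Z$ form a compact subset. Cover it by finitely many closed cubes in the open set, and let $\Sigma\subset\mathbb R^{N_*}$ be their image under $\pi\Psi$.

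The set $\Sigma$ is compact and has measure zero, since $N<N_*$. By Lemma 1, zero error implies $\pi\Phi(\theta,\mu)\in k\Sigma$. Since $\pi\Phi$ is a submersion almost everywhere, preimages of null sets are null. This proves statement 1.

In case 2, $\Sigma$ is definable and has dimension at most $N$. Hence
$$S=\{(x/t,t):x\in\Sigma,\ 0<t<1\}$$
has dimension at most $N+1$. The set $S_0=\{x:(x,0)\in\overline S\}$ corresponds to part of $\overline S\setminus S$. By Fact 2, it has dimension at most $N$ and is null.

Thus $\pi\Phi(\theta,\mu)\notin S_0$ for almost every $(\theta,\mu)$. At every such point,
$$\liminf_{k\to\infty}\operatorname{dist}\big(\pi\Phi(\theta,\mu),k\Sigma\big)>0.$$
Statement 2 follows from (6). ∎

### D. Direct Adaptation With the Critical Order

We now modify the outer loop version [1, Sec. IV-A] of the Slotine–Li controller [12]. Let $\dot q_r=\dot q_d-e$, $s=\dot e+e$, and $Y=Y(q,\dot q,\dot q_r,\ddot q_r)$. The command is
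$$\begin{aligned}
\dot q_c&=\dot q+x_0,\qquad x_0=-s+\operatorname{diag}(\hat w_0)Y\hat a-\sum_{j=1}^\ell\operatorname{diag}(\hat w_j)x_j,\\
\dot x_j&=x_{j-1}\quad(1\le j<\ell),\qquad \dot x_\ell=x_{\ell-1}+s.
\end{aligned}\tag{19}$$
The adaptation laws are
$$\begin{aligned}
\dot{\hat a}&=-Y^Ts,\qquad \dot{\hat w}_j=\operatorname{diag}(x_j)s\quad(1\le j\le\ell),\\
\dot{\hat w}_{0,i}&=-(Y\hat a)_is_i\quad(i<n),\qquad \hat w_{0,n}=1.
\end{aligned}\tag{20}$$
This outer loop is analytic and independent of $k$. It has $p+(n-1)+2\ell n=N_*$ states. For a PID servo we initialize $x_1(0)=q_c(0)-q(0)$, which is known to the user issuing the position command. All other initial values are arbitrary.

*Theorem 4:* For every $\theta\in\Theta$, every $k\ge1$, and every smooth $q_d$ with $q_d,\dot q_d,\ddot q_d$ bounded, the outer loop (19), (20), initialized as above, gives $e\to0$ and $\dot e\to0$. For fixed $\theta$, trajectory, and initial state, its state is bounded independently of $k$.

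*Proof:* Dividing (1) and (2) by $G_{0,nn}$, we may assume $G_{0,nn}=1$. Let $w_0$ be the diagonal of $G_0^{-1}$, and let $w_j$ be that of $G_0^{-1}G_j$ for $j\ge1$. Put $\tilde w_j=\hat w_j-w_j$, $\tilde a=\hat a-a/k$, and $\xi=x_\ell-\eta_\ell$. Then $\tilde w_{0,n}=0$, $\dot\xi=s$, and $x_j=\eta_j$ for $j<\ell$. Substitution gives
$$\begin{aligned}
k^{-1}\big(M\dot s+C(q,\dot q)s+Bs\big)={}&-G_0s-G_\ell\xi+Y\tilde a\\
&+G_0\operatorname{diag}(Y\hat a)\tilde w_0-G_0\sum_{j=1}^\ell\operatorname{diag}(x_j)\tilde w_j.
\end{aligned}\tag{21}$$
By Property 2 and (20), the function
$$V=\frac12\Big(k^{-1}s^TMs+\xi^TG_\ell\xi+|\tilde a|^2+\sum_{j=0}^\ell\tilde w_j^TG_0\tilde w_j\Big)$$
satisfies $\dot V=-s^T(G_0+B/k)s$.

Since $V(0)\le C$, the estimates, $\xi$, $|s|^2/k$, and $\int|s|^2dt$ are bounded independently of $k$ on the maximal interval of existence. From $\dot e=-e+s$, the same holds for $q$ and $|\dot q|^2/k$. Apply Property 4 to $P(D)\eta_\ell=\tau_a[q]/k$. It bounds $\eta_1,\dots,\eta_\ell$, and hence $x_1,\dots,x_\ell$, independently of $k$.

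The solution is therefore global. For each $k$, (21) shows that $\dot s$ is bounded. Barbalat's lemma gives $s\to0$, so $e\to0$ and $\dot e\to0$. ∎

*Remark 3:* The scaled compensation and the form of $V$ come from [1]. For $\ell=1$, we have only frozen one scale weight and used $x_1=q_c-q_r$ as a state. Property 4 is the familiar minimum-phase argument of model reference adaptive control. In this joint-space setting, it makes the positivity and exponential stability hypotheses imposed on the gain estimates in [1] unnecessary.

## V. Illustrative Example

Consider a two-link arm in a vertical plane, with rotor inertias and viscous friction:
$$M=\begin{bmatrix}a_1+2a_3\cos q_2&a_2+a_3\cos q_2\\a_2+a_3\cos q_2&a_4\end{bmatrix},\qquad
g=\begin{bmatrix}a_5\cos q_1+a_6\cos(q_1+q_2)\\a_6\cos(q_1+q_2)\end{bmatrix},$$
and $B=\operatorname{diag}(a_7,a_8)$. Assumptions 1 and 2 hold with $p=8$. A PI servo gives $d_0=11$ and $N_*=13$, while the controller of [1] has 14 states.

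The table lists the optimal orders of the error as $k\to\infty$. The stored trajectory is taken to have $d=d_0$, as holds for a dense set by Lemma 4.

| Outer loop | $N=0$ | $N=4$ | $N=10$ | $N=12$ |
|---|---|---|---|---|
| Stored, $\rho=1$ | $k^{-1}$ | $k^{-11/7}$ | $k^{-11}$ | infimum $0$ |
| Stored, $\rho=2$ | $k^{-1}$ | $k^{-9/7}$ | $k^{-6}$ | infimum $0$ |
| On-line, $\rho=1$ | $k^{-1}$ | $k^{-13/9}$ | $k^{-13/3}$ | $k^{-13}$ |
| On-line, fixed analytic | $k^{-1}$ | $k^{-1}$ | $k^{-1}$ | $k^{-1}$ |

With 13 states, the analytic controller (19), (20) has zero steady-state error.

## VI. Conclusion

We have determined how servo gain, outer loop order, and smoothness combine to limit steady-state accuracy when the outer loop has bounded range and derivatives. The exponent is exact for every stored smooth periodic trajectory. Under Assumptions 1 and 2, it is also exact for on-line trajectories when $\rho=1$ and $\ell n<N<N_*$. Under the same assumptions, fixed analytic laws pass directly from error of order $1/k$ to zero error at order $N_*$.

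The search-based controllers serve to show that the lower bounds are attained. They may settle very slowly and require high numerical precision. The lower bounds concern position and velocity error together, and they do not cover discontinuous feedback, unbounded outer gains, or measurements of motor torque. The exact on-line exponent remains open for $1\le N\le\ell n$, and for $\rho\ge2$ with $1\le N<N_*$. The corresponding limits for task-space control with uncertain kinematics are also open.
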